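# Augmenting paths at finite temperature in the variable-mass optimal-transport problem

Claude

*Autonomous unpublished manuscript*

Variable-mass optimal transport compares two finite sets of points while letting the mass of each point adapt, which makes it suitable for partial matching. In its statistical physics formulation the transport plan is drawn from a Gibbs distribution, so that the masses are random. We ask how they respond when the data change. At zero temperature the answer is classical: the optimal plan is corrected along augmenting paths, and points of the same set compete for mass. We show that this picture survives in the exact Gibbs distribution, sample by sample, at every temperature and for every cost matrix. Our first contribution concerns random integer flows on any finite network with log-concave arc weights. If one more unit is sent between two vertices, and both problems are feasible, the old and new flows can be coupled so that they differ along a single self-avoiding path. The flows leaving a vertex are negatively associated, and the partition function satisfies a Rayleigh inequality with the optimal constant 1, where the theory of Lorentzian polynomials gives 2. Our second contribution applies these results to transport with quadratic mass penalties. Raising the total mass stochastically raises all masses. Adding points to a set stochastically lowers the masses of its other points. The exact free energy is supermodular on intersecting sets of points. For prescribed positive masses, each entry of the mean plan is Lipschitz in the masses, with a constant independent of size, cost, and temperature.

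## I. INTRODUCTION

Optimal transport (OT) provides both a distance and a correspondence between two distributions of mass, and it is now a standard tool for comparing images and shapes [1,2]. Real data contain outliers and often match only in part. This has motivated versions of OT in which the transported masses are themselves unknowns [3,4]. One then needs to know how the selected match reacts when a point gains weight, when clutter is added, or when more mass is transported. This paper addresses these questions when the plan is subject to thermal fluctuations.

### A. The variable-mass OT problem

We use the model of Koehl, Delarue, and Orland [5]. Let $S_1$ and $S_2$ be sets of $N_1$ and $N_2$ points. A transport plan is a nonnegative matrix $G$ of total mass $M>0$, with row sums $m_1(k)$ and column sums $m_2(l)$. Its energy is

$$U(G)=\sum_{kl}C(k,l)G(k,l)+\sum_k\alpha_1(k)m_1^2(k)+\sum_l\alpha_2(l)m_2^2(l).\tag{1}$$

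In Ref. [5], $M=1$ and $\alpha_i=\tau_i/\rho_i^2$, where $\rho_i$ are the given weights of the points. We allow any real cost matrix $C$ and any $\alpha_i\geq0$. At inverse temperature $0<\beta<\infty$, the Gibbs distribution has density proportional to $e^{-\beta U}$, and

$$Z_\beta(S_1,S_2)=\int_{G\geq0}e^{-\beta U(G)}\,\delta\Big(\sum_{kl}G(k,l)-M\Big)\,dG,\qquad\mathcal F_\beta=-\frac1\beta\ln Z_\beta.\tag{2}$$

Conditioning on $\mathbf m_1$ and $\mathbf m_2$ gives the Gibbs distribution of the balanced problem [6].

### B. Response at zero temperature

Minimizing $U$ is a network flow problem with convex arc costs. When the supplies of such a problem change, an optimal flow is corrected along augmenting paths [7]. Shapley showed for the assignment problem that points on the same side are substitutes, while points on opposite sides are complements [8]. Gale and Politof [9] and Granot and Veinott [10] treated general networks, and these facts now belong to the theory of M-convex functions [11].

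The classical theory also covers the saddle point plan of Ref. [5], which minimizes $U$ plus a convex function of each entry. It does not cover the Gibbs distribution, whose mean differs from that plan (Sec. IV A). Moreover, M-convexity is preserved by minimization but can be destroyed by integration (Sec. IV B).

### C. Correlation inequalities for random flows

Several special networks are well understood. Efron [12] and Joag-Dev and Proschan [13] treated independent log-concave variables conditioned on their sum, which is a network with two vertices. Pemantle considered nested sums [14]. The theory of stable polynomials [15] applies when the arc weights have real-rooted generating polynomials. Kahn and Neiman [16] and Chan [17] studied competing urns, in which each row carries one indivisible unit. Couplings that follow a single discrepancy were constructed for matchings by van den Berg and Brouwer [18]. Chen and Gu [19] constructed them for binary edge variables with log-concave vertex constraints, where the discrepancy may revisit a vertex.

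The Lebesgue measure in Eq. (2) lies outside these classes. Its lattice version has many-valued entries, with generating polynomial $1+z+\dots+z^J$, which is not real-rooted for $J\geq2$. The main tool for such weights is the theory of Lorentzian polynomials [20–22]. Recent work in this direction gives log-concavity results, lower bounds, and counting algorithms for flows and related systems [23,24]. The Lorentzian property shows that the partition function is log-concave in the amount sent between two given vertices. For two different sources, it gives the inequality that expresses competition only up to a factor of 2. This factor leaves the sign of the correlations undetermined.

### D. Our contribution

We remove the factor of 2 for all finite networks with log-concave arc weights. We then prove that a Gibbs flow responds to a unit change of supply along one self-avoiding path. To our knowledge, both statements are new even for uniformly random nonnegative integer matrices with given margins. The proofs are elementary. They combine an induction on the arcs with a multivalued form of the argument of Feder and Mihail [25], and with the idea of following a discrepancy [18,19].

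Section II states the results for networks, and Sec. III applies them to transport. Section IV gives solvable examples that mark their limits. We close with a discussion. The proofs are collected in the Appendixes.

## II. NETWORK FLOWS AT FINITE TEMPERATURE

A network $\Gamma$ is a finite directed graph without loops, in which parallel arcs are allowed. A flow $x$ assigns an integer $x_a$ to each arc $a$. We write $\partial x(u)$ for the outflow minus the inflow at a vertex $u$.

Each arc has a weight $w_a:\mathbb Z\to[0,\infty)$. Throughout this section the weights are *log-concave*: the support of $w_a$ is a nonempty finite interval, and $w_a(j)^2\geq w_a(j-1)w_a(j+1)$. For an integer vector of supplies $b$, let

$$Z(b)=\sum_{x:\,\partial x=b}\ \prod_aw_a(x_a).\tag{3}$$

We call $b$ *feasible* if $Z(b)>0$. The normalized terms of the sum then define a probability distribution $P_b$.

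Let $\mathbf e_u$ be the unit vector at $u$, and let $\mathbf e_{uv}=\mathbf e_u-\mathbf e_v$. Adding $\mathbf e_{uv}$ to $b$ sends one more unit from $u$ to $v$.

**Theorem 1 (Rayleigh inequality).** Fix a vertex $v$. Let $p$ and $p'$ be sums of vectors of the form $\mathbf e_{uv}$, all with this same $v$. Then, for every $b$,

$$Z(b)\,Z(b+p+p')\leq Z(b+p)\,Z(b+p').\tag{4}$$

*Proof.* See Appendix A.

Equality holds when $v$ separates the sources of $p$ from those of $p'$, because $Z$ then factorizes. On a single arc, Eq. (4) forces the weight to be log-concave. Thus the constant is optimal and the hypothesis cannot be dropped.

Our paths are self-avoiding, and may cross arcs in either direction. The *unit flow* of a path equals $+1$ on the arcs crossed forward, $-1$ on those crossed backward, and $0$ elsewhere.

**Theorem 2 (augmenting path).** Let $u\neq v$, and suppose that $b$ and $b+\mathbf e_{uv}$ are feasible. There is a coupling of $x\sim P_b$ and $x'\sim P_{b+\mathbf e_{uv}}$ in which $x'-x$ is always the unit flow of a path from $u$ to $v$.

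**Property 1.** Let $b$ and $b'$ be feasible. There is a coupling of $x\sim P_b$ and $x'\sim P_{b'}$ in which $x'-x$ is the sum of the unit flows of $\frac12\|b'-b\|_1$ paths. Each path goes from a vertex where $b'>b$ to a vertex where $b'<b$.

*Proof.* Both statements are proved in Appendix B.

Random variables $y_1,\dots,y_d$ are *negatively associated* [13] if $\operatorname{Cov}(f,g)\leq0$ whenever $f$ and $g$ are continuous nondecreasing functions of disjoint subsets of the variables.

**Theorem 3 (competition).** For every feasible $b$, the outflows along the arcs incident to any one vertex are negatively associated under $P_b$.

*Proof.* See Appendix C.

As an illustration, let $T(r,c)$ count the nonnegative integer matrices with row sums $r$ and column sums $c$. Theorem 1 gives

$$T(r,c)\,T(r+\mathbf e_k+\mathbf e_{k'},c+2\mathbf e_l)\leq T(r+\mathbf e_k,c+\mathbf e_l)\,T(r+\mathbf e_{k'},c+\mathbf e_l).\tag{5}$$

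By Theorem 2, a uniform matrix with margins $(r,c)$ can be turned into a uniform matrix with margins $(r+\mathbf e_k,c+\mathbf e_l)$ by adding $+1,-1,\dots,+1$ along one random alternating path. By Theorem 3, the entries of each row are negatively associated.

## III. RESPONSE OF THE VARIABLE-MASS TRANSPORT PLAN

We add a source $s$ and a sink $t$ to the points of $S_1$ and $S_2$. A transport plan is then a flow of value $M$ from $s$ to $t$, and Eq. (1) is a sum of convex arc energies (Table I).

**TABLE I.** The transport network.

| Arc $a$ | Flow on the arc | Energy $\varepsilon_a(z)$ |
|---|---|---|
| $s\to k$ | $m_1(k)$ | $\alpha_1(k)z^2$ |
| $k\to l$ | $G(k,l)$ | $C(k,l)z$ |
| $l\to t$ | $m_2(l)$ | $\alpha_2(l)z^2$ |

### A. Perturbing the data

Primes denote quantities after a perturbation. The roles of $S_1$ and $S_2$ can be exchanged throughout.

**Theorem 4.** For each perturbation below, the Gibbs plans $G$ and $G'$ can be coupled so that the stated inequalities hold together with probability 1.

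(a) *More mass.* If $M$ is raised to $M+\eta$, then

$$\mathbf m_1'\geq\mathbf m_1,\qquad\mathbf m_2'\geq\mathbf m_2,\qquad\max_{kl}|G'(k,l)-G(k,l)|\leq\eta.$$

(b) *A heavier point.* Suppose that $\alpha_1(k_0)$ is lowered, as happens when $\rho_1(k_0)$ is raised. Then $G'(k_0,l)\geq G(k_0,l)$ for all $l$. With $\eta=m_1'(k_0)-m_1(k_0)$, we have for all $k\neq k_0$ and all $l$

$$m_1'(k)\leq m_1(k),\qquad|G'(k,l)-G(k,l)|\leq\eta,\qquad\|\mathbf m_2'-\mathbf m_2\|_1\leq2\eta.\tag{6}$$

(c) *Clutter.* Suppose that points with arbitrary costs and weights are added to $S_1$, and let $\eta$ be their total mass in $G'$. Then Eq. (6) holds for all original points $k$ and all $l$.

*Proof.* See Appendix D.

Part (c) says that clutter can disturb an entry of the plan by no more than the mass it captures. Taking expectations gives the same inequalities for the mean plans, with $\eta$ replaced by its mean.

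### B. Unions of shapes

Reference [5] shows that the variable-mass cost violates the triangle inequality, by comparing two sets with their union. Unions do obey a different inequality.

**Theorem 5.** Let $A$ and $B$ be subsets of $S_1$ with $A\cap B\neq\emptyset$. Then

$$\mathcal F_\beta(A\cup B,S_2)+\mathcal F_\beta(A\cap B,S_2)\geq\mathcal F_\beta(A,S_2)+\mathcal F_\beta(B,S_2).\tag{7}$$

*Proof.* See Appendix D.

The gain in free energy from attaching a given part to a shape therefore diminishes as the shape grows.

### C. Fluctuations of the matched region

Let $\bar m_1(k)$ be the exact Gibbs average of $m_1(k)$, and let $m_1(A)=\sum_{k\in A}m_1(k)$.

**Property 2.** The masses $m_1(k)$ are negatively associated. So are the masses $m_2(l)$, and the entries of any one row or column of $G$. For every $A\subseteq S_1$,

$$\operatorname{Var}m_1(A)\leq\sum_{k\in A}\bar m_1(k)^2,\qquad\big\langle e^{\theta m_1(A)}\big\rangle\leq\prod_{k\in A}\frac1{1-\theta\bar m_1(k)},\tag{8}$$

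where $\theta$ is any real number such that $\theta\bar m_1(k)<1$ for all $k\in A$.

*Proof.* See Appendix E.

In particular, $\operatorname{Var}m_1(A)\leq M\max_k\bar m_1(k)$. When no single point carries much mass on average, the mass of each region is concentrated, whatever the cost and the temperature.

### D. Prescribed masses

Let $\mathbf m_1$ and $\mathbf m_2$ be positive vectors with equal sums, and write $b=(\mathbf m_1,-\mathbf m_2)$. The balanced partition function $Z^{\rm bal}_\beta(b)$ is the integral of $e^{-\beta\sum CG}$ over the plans with these marginals. The integration variables are the entries outside the last row and column.

**Property 3.** Assume that all mass vectors involved are positive.

(a) The balanced Gibbs plans for $b$ and $b'$ can be coupled so that, with probability 1,

$$\max_{kl}|G'(k,l)-G(k,l)|\leq\tfrac12\big(\|\mathbf m_1'-\mathbf m_1\|_1+\|\mathbf m_2'-\mathbf m_2\|_1\big).\tag{9}$$

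The mean plans therefore satisfy the same bound.

(b) Fix a point $v$ of either set. Then $Z^{\rm bal}_\beta$ satisfies Eq. (4) whenever $p$ and $p'$ are nonnegative real combinations of the vectors $\mathbf e_{uv}$.

*Proof.* See Appendix E.

Part (b) is Shapley's theorem at finite temperature. If the point $v$ absorbs the imbalance, masses on the same side are substitutes and masses on opposite sides are complements. For $C=0$, parts (a) and (b) concern the centroid and the volume of the transportation polytope.

## IV. EXACTLY SOLVABLE EXAMPLES

### A. A single target point

Let $N_2=1$, $M=1$, and $\alpha_i\to0$. For $N_1=2$, set $\Delta=C(1,1)-C(2,1)$ and $\phi(z)=1/z-1/(e^z-1)$. Direct integration gives $\bar m_1(1)=\phi(\beta\Delta)$. Since $\phi(z)+\phi(-z)=1$, the saddle point equations of Ref. [5] give $\phi(\beta\Delta/2)$. The exact and mean-field responses are therefore different.

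For general $N_1$ and $C=0$, the masses are uniform on a simplex. The ratio of the two sides of the variance bound in Eq. (8) is $(N_1-|A|)/(N_1+1)$, which tends to 1 for fixed $|A|$. Equation (9) is an equality when mass is moved from one row to another. Both constants are optimal.

### B. The most probable masses need not compete

Let $N_1=2$, $N_2=3$, and $C=0$. If no column sum exceeds a row sum, inclusion-exclusion gives

$$Z^{\rm bal}_\beta=m_1(1)m_1(2)-\tfrac12\sum_lm_2(l)^2.\tag{10}$$

We attach a price $h_l$ to each column and minimize the convex function $-\ln Z^{\rm bal}_\beta+\sum_lh_lm_2(l)$, leaving the total mass free. For $h_l=2/3$, the minimum is at $\mathbf m_1=(3/2,3/2)$ and $\mathbf m_2=(1,1,1)$.

After eliminating $\mathbf m_1$, the Hessian at this point is $\frac43I-\frac29\mathbf 1\mathbf 1^T$, with inverse $\frac34I+\frac14\mathbf 1\mathbf 1^T$. Hence

$$\frac{\partial m_2(2)}{\partial h_1}=-\frac14.$$

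Making one point more expensive *lowers* the most probable mass of another point of the same set. This is impossible for an M-convex function [11]. The exact free energy thus keeps Shapley's inequality while losing the structure that explains it at zero temperature.

### C. Entries in different rows and columns

In a balanced $2\times2$ problem, $G(1,1)-G(2,2)$ is constant, so these two entries are positively correlated. In the variable-mass problem with $U=0$, they are negatively correlated. No general sign rule exists for such pairs.

## V. DISCUSSION

At finite temperature every entry of the plan is positive and fluctuates. Nevertheless, samples drawn before and after a perturbation can be paired so that their difference is a superposition of augmenting paths. The monotonicity and stability results of Sec. III follow because each path visits a vertex at most once.

The quadratic penalties of Ref. [5] make the mass integrals Gaussian, but our arguments do not need this. The proofs of Theorems 4(a), 4(c), and 5 and of Property 2 apply to any continuous convex penalty on each mass, including the Kullback-Leibler penalty.

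Theorem 1 cannot be deduced from the Lorentzian property alone. That property says that the matrix $Z(b+\mathbf e_{iv}+\mathbf e_{jv})$, with $i,j\in\{v,u,u'\}$, has at most one positive eigenvalue. The matrix with rows $(1,1,1)$, $(1,0,2)$, and $(1,2,0)$ has eigenvalues $3$, $0$, and $-2$, yet it violates Eq. (4) by a factor of 2. Our proof uses the network itself, by deleting an arc incident to one of the sources.

The couplings are existence results. We provide no efficient algorithm to sample the paths, and no estimate of their typical length. It would also be interesting to know whether Theorem 2 extends to all totally unimodular constraints, with circuits in place of paths.

## APPENDIX A: PROOF OF THEOREM 1: THE RAYLEIGH INEQUALITY

Reversing an arc while replacing $w_a(j)$ by $w_a(-j)$ leaves the model unchanged, so we may orient arcs at will. Connectivity and distances refer to the undirected graph.

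We first consider *positive networks*, whose weights are strictly positive, log-concave, and summable on all of $\mathbb Z$. Then $Z(b)$ is finite, and it is positive exactly when $b$ sums to zero on each connected component. We show that, for all $b$ and all vertices $u,u',v$,

$$Z(b)\,Z(b+\mathbf e_{uv}+\mathbf e_{u'v})\leq Z(b+\mathbf e_{uv})\,Z(b+\mathbf e_{u'v}).\tag{A1}$$

The case $u=u'$ is included. If $u=v$ or $u'=v$, there is equality.

**Lemma 1.** Let $a$ be an arc from $u$ to $z$ in a positive network $\Gamma$, and assume that Eq. (A1) holds in $\Gamma-a$ for all supplies and vertices. Let $b$ and $b+\mathbf e_{uv}$ be feasible, with $v\neq u$. Let $Y$ and $Y'$ be the flows on $a$ under the two distributions. Then $Y$ and $Y'$ can be coupled so that $Y'-Y\in\{0,1\}$.

*Proof.* If $a$ is a bridge, its flow equals the total supply on the side of $u$. This total increases by 0 or 1.

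Otherwise, write $w=w_a$, let $Z^-$ be the partition function of $\Gamma-a$, and set $b_j=b-j\mathbf e_{uz}$. The distributions of $Y$ and $Y'$ are proportional to

$$q_j=w(j)Z^-(b_j),\qquad q_j'=w(j)Z^-(b_j+\mathbf e_{uv}).$$

All these numbers are positive. Note that $b_{j+1}=b_j+\mathbf e_{zu}$.

Apply Eq. (A1) in $\Gamma-a$ to the supply $b_j+\mathbf e_{uv}$, with increments $\mathbf e_{vu}$ and $\mathbf e_{zu}$. This gives

$$Z^-(b_j+\mathbf e_{uv})\,Z^-(b_{j+1})\leq Z^-(b_j)\,Z^-(b_{j+1}+\mathbf e_{uv}).$$

Hence $q_j'/q_j$ is nondecreasing, and $Y'$ stochastically dominates $Y$.

Next apply Eq. (A1) in $\Gamma-a$ to the supply $b_{j+1}+\mathbf e_{zv}$, with increments $\mathbf e_{uz}$ and $\mathbf e_{vz}$. This gives

$$Z^-(b_{j+1}+\mathbf e_{zv})\,Z^-(b_j)\leq Z^-(b_j+\mathbf e_{zv})\,Z^-(b_{j+1}).$$

Together with the log-concavity of $w$, it shows that

$$\frac{q'_{j+1}}{q_j}=\frac{w(j+1)}{w(j)}\,\frac{Z^-(b_j+\mathbf e_{zv})}{Z^-(b_j)}$$

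is nonincreasing. Hence $Y$ stochastically dominates $Y'-1$.

Generating $Y$ and $Y'$ from one uniform variable through their quantile functions gives $Y\leq Y'\leq Y+1$. ∎

*Induction on the number of arcs.* We may assume that $u,u'\neq v$ and that the left side of Eq. (A1) is positive. Then $\mathbf e_u+\mathbf e_{u'}-2\mathbf e_v$ sums to zero on each component. The three vertices therefore lie in one component, and all four supplies are feasible. In particular, there is nothing to prove for a network without arcs.

By symmetry, assume that $u$ is at least as far from $v$ as $u'$ is. Let $a$, oriented from $u$ to $z$, be the first arc of a shortest path from $u$ to $v$. Then $z$ is connected to $v$ in $\Gamma-a$. If $u'\neq u$, so is $u'$, because a shortest path from $u'$ to $v$ avoids $u$.

With the notation of Lemma 1, define for $Z^-(c)>0$

$$\Phi(j,c)=\begin{cases}\dfrac{Z^-(c+\mathbf e_{u'v})}{Z^-(c)},&u'\neq u,\\[3mm]\dfrac{w(j+1)}{w(j)}\,\dfrac{Z^-(c+\mathbf e_{zv})}{Z^-(c)},&u'=u.\end{cases}$$

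By the connectivity just noted, the numerator vanishes whenever $Z^-(c)$ does. Therefore, for every feasible $\tilde b$,

$$\frac{Z(\tilde b+\mathbf e_{u'v})}{Z(\tilde b)}=\mathbb E_{\tilde b}\,\Phi\big(x_a,\ \tilde b-x_a\mathbf e_{uz}\big).\tag{A2}$$

For $u'\neq u$, this follows by summing over the value $j$ of $x_a$. For $u'=u$, we also shift $j$ to $j+1$ in the numerator and use $\mathbf e_{uv}-\mathbf e_{uz}=\mathbf e_{zv}$.

We compare Eq. (A2) for $\tilde b=b$ and for $\tilde b=b+\mathbf e_{uv}$, using the coupling of Lemma 1. The argument $(j,c)$ of $\Phi$ changes either to $(j,c+\mathbf e_{uv})$ or to $(j+1,c+\mathbf e_{zv})$. In both cases $\Phi$ does not increase, by Eq. (A1) in $\Gamma-a$ and the log-concavity of $w$. Thus

$$\frac{Z(b+\mathbf e_{uv}+\mathbf e_{u'v})}{Z(b+\mathbf e_{uv})}\leq\frac{Z(b+\mathbf e_{u'v})}{Z(b)},$$

which is Eq. (A1) in $\Gamma$.

*General increments.* If the left side of Eq. (4) is positive, all sources of $p$ and $p'$ lie in the component of $v$. Let $p_i$ and $p_j'$ be the successive partial sums of $p$ and $p'$. The numbers $\ln Z(b+p_i+p_j')$ are finite, and their mixed second differences are nonpositive by Eq. (A1). Summing over $i$ and $j$ gives Eq. (4).

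*Finite supports.* Extend a weight with support $[j_-,j_+]$ by setting $w(j_\pm\pm i)=\epsilon^iw(j_\pm)$ for $i\geq1$. For small $\epsilon>0$ this defines a positive network. As $\epsilon\downarrow0$, dominated convergence shows that the partition functions converge, and so do the distributions for feasible supplies. This proves Theorem 1.

The same limit in Lemma 1 gives a fact needed below. For every arc $a$ oriented away from $u$ and every integer $j$,

$$P_b(x_a\geq j)\leq P_{b+\mathbf e_{uv}}(x_a\geq j),\tag{A3}$$

provided that both supplies are feasible.

## APPENDIX B: PROOF OF THEOREM 2 AND PROPERTY 1: CONSTRUCTION OF THE PATHS

Orient the arcs $a_1,\dots,a_d$ at $u$ away from $u$. Let $z_1,\dots,z_d$ be their other ends, and let $y=(y_1,\dots,y_d)$ be their flows.

We use the following *threshold observation*. If $y_i$ is not deterministic and $\operatorname{Cov}(f,y_i)\geq0$, then some event $B=\{y_i\geq j\}$ of probability strictly between 0 and 1 satisfies $\operatorname{Cov}(f,1_B)\geq0$. Indeed, $y_i$ is a constant plus the sum of the indicators of these events. Conditioning on $B$ or on $B^c$ restricts $w_{a_i}$ to a strictly smaller interval, which preserves log-concavity.

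**Lemma 2.** Let $P=P_b$ and $P'=P_{b+\mathbf e_{uv}}$, where $u\neq v$ and both supplies are feasible. Then $\mathbb Ef(y)\leq\mathbb E'f(y)$ for every nondecreasing $f$.

*Proof.* We adapt the argument of Ref. [25], using induction on the total size of the supports.

If $y$ equals a constant $y^*$ under $P'$, Eq. (A3) gives $y\leq y^*$ under $P$, and the claim follows.

Otherwise, $\sum_i\operatorname{Cov}'(f,y_i)=0$, because $\sum_iy_i$ is constant. Some nondeterministic $y_i$ therefore has $\operatorname{Cov}'(f,y_i)\geq0$. The threshold observation provides an event $B$ with $\mathbb E'[f|B]\geq\mathbb E'[f|B^c]$. By Eq. (A3), $P'(B)\geq P(B)$. Hence

$$\begin{aligned}\mathbb E'f&\geq P(B)\,\mathbb E'[f|B]+P(B^c)\,\mathbb E'[f|B^c]\\&\geq P(B)\,\mathbb E[f|B]+P(B^c)\,\mathbb E[f|B^c]=\mathbb Ef.\end{aligned}$$

The second line uses the induction hypothesis. A term with coefficient zero is omitted. ∎

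*The path.* Strassen's theorem [26] states that, on a finite partially ordered set, domination for all nondecreasing functions is equivalent to the existence of an ordered coupling. We can thus couple the outflows at $u$ so that $y\leq y'$. They are integer vectors whose sums differ by 1. They therefore differ in exactly one coordinate $i$, and by one unit.

Given $y$ and $y'$, the remaining flows must follow the Gibbs distributions on $\Gamma-u$ with the feasible supplies

$$c=b|_{\Gamma-u}+\sum_jy_j\mathbf e_{z_j}\qquad\text{and}\qquad c+\mathbf e_{z_iv}.$$

If $z_i=v$, we take these two flows equal. Otherwise, by induction on the number of vertices, we couple them so that they differ along a path from $z_i$ to $v$ in $\Gamma-u$. Placing $a_i$ in front gives a self-avoiding path from $u$ to $v$. This proves Theorem 2.

*Several units.* Let $\xi$ and $\xi'$ be flows of positive weight with supplies $b$ and $b'$. By the flow decomposition theorem [7], $\xi'-\xi$ is a sum of unit flows of cycles and of $q=\frac12\|b'-b\|_1$ paths. These paths go from $\{b'>b\}$ to $\{b'<b\}$, and every term agrees in sign with $\xi'-\xi$ on each arc that it uses.

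Add the paths to $\xi$ one at a time. Each resulting flow lies between $\xi$ and $\xi'$ on every arc, so it has positive weight. We obtain feasible supplies $b=b^0,b^1,\dots,b^q=b'$, with $b^i-b^{i-1}=\mathbf e_{u_iv_i}$, where $u_i$ and $v_i$ are the ends of the $i$th path. Composing the couplings of Theorem 2 proves Property 1.

## APPENDIX C: PROOF OF THEOREM 3: NEGATIVE ASSOCIATION

We keep the notation of Appendix B. Given $y_i=j$, the other arcs carry the Gibbs flow on $\Gamma-a_i$ with supply $b-j\mathbf e_{uz_i}$. By Property 1, lowering $j$ adds paths that start at $u$. Such a path raises one outflow at $u$ and lowers none.

Therefore, if $g$ is nondecreasing and does not depend on $y_i$, then $\mathbb E[g|y_i=j]$ is nonincreasing in $j$. It follows that

$$\operatorname{Cov}\big(g,\psi(y_i)\big)\leq0\quad\text{for every nondecreasing }\psi.\tag{C1}$$

Now let $f$ and $g$ be nondecreasing functions of the variables indexed by a set $I$ and by its complement, respectively. We again use induction on the total size of the supports. If all $y_i$ with $i\in I$ are deterministic, the covariance is zero.

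Otherwise, since $\sum_iy_i$ is constant, Eq. (C1) gives

$$\sum_{i\in I}\operatorname{Cov}(f,y_i)=-\sum_{i\notin I}\operatorname{Cov}(f,y_i)\geq0.$$

The threshold observation provides $B=\{y_i\geq j\}$ with $i\in I$ and $\operatorname{Cov}(f,1_B)\geq0$. By Eq. (C1), $\operatorname{Cov}(g,1_B)\leq0$. Finally,

$$\operatorname{Cov}(f,g)=P(B)\operatorname{Cov}(f,g|B)+P(B^c)\operatorname{Cov}(f,g|B^c)+\frac{\operatorname{Cov}(f,1_B)\operatorname{Cov}(g,1_B)}{P(B)P(B^c)}.$$

The first two terms are nonpositive by induction, and the third is nonpositive by the choice of $B$.

## APPENDIX D: PROOF OF THEOREMS 4 AND 5: FROM FLOWS TO TRANSPORT PLANS

*Lattice approximation.* For an integer $n$, give each arc of Table I the weight $w_a(j)=e^{-\beta\varepsilon_a(j/n)}$ for $0\leq j\leq J$, and zero otherwise. Here $J$ is at least as large as every total supply considered. These weights are log-concave.

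Let $b=\lfloor nM\rfloor\mathbf e_{st}$. The flows of positive weight correspond to the nonnegative integer matrices of total $\lfloor nM\rfloor$. Using all entries but one as coordinates, convergence of Riemann sums gives

$$n^{1-N_1N_2}Z(b)\longrightarrow Z_\beta(S_1,S_2).\tag{D1}$$

Inserting a continuous test function shows that the matrix $(x_{kl}/n)$ converges in distribution to the Gibbs plan.

Given a coupling for each $n$, compactness provides a subsequence that converges to a coupling of the two Gibbs plans. In each part of Theorem 4, $\eta$ is a continuous function of $(G,G')$, so the conclusions define a closed set. It is therefore enough to prove them on the lattice.

*Theorem 4(a).* By Property 1, the two flows differ by $\lfloor n(M+\eta)\rfloor-\lfloor nM\rfloor$ paths from $s$ to $t$. Each path uses exactly one arc at $s$ and one at $t$, both forward. It uses any arc at most once. This gives the three inequalities.

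*Theorem 4(b).* Let $a_0$ be the arc $s\to k_0$. Lowering $\alpha_1(k_0)$ multiplies the distribution of $x_{a_0}$ by a nondecreasing function. We can thus couple its old and new values so that $j\leq j'$.

In both models, given the value $j$, the remaining flow is the Gibbs flow on $\Gamma-a_0$ with supply $b+j\mathbf e_{k_0s}$. By Property 1, the remaining flows can be made to differ by $j'-j$ paths from $k_0$ to $s$.

Each path begins with a forward arc $k_0\to l$ and never returns to $k_0$. It meets $s$ only at its end, through a backward arc. It passes through $t$ at most once, and hence changes at most two arcs at $t$. Since it uses any arc at most once, all the claims follow with $\eta=(j'-j)/n$.

*Theorem 4(c).* In the enlarged model, condition on the new rows, and let $g_l$ be their column sums. The flow on the original network is then a Gibbs flow with supply

$$b+p_g,\qquad p_g=\sum_lg_l\,\mathbf e_{ls}.\tag{D2}$$

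By Property 1, it can be coupled with $P_b$ so that the difference consists of $\sum_lg_l$ paths from $S_2$ to $s$. As in part (b), each path lowers one arc at $s$, changes at most two arcs at $t$, and uses any arc at most once. This gives Eq. (6) with $\eta=\sum_lg_l/n$.

*Theorem 5.* Let $Z$ be the lattice partition function of the network built on $A\cap B$ and $S_2$. Let $W(g)$ be the total weight of the configurations of the rows in $A\setminus B$ with column sums $g$, including the weights of their arcs from $s$. Define $W'(g')$ in the same way for $B\setminus A$.

By Eq. (D2), the lattice partition functions of $A$, $B$, and $A\cup B$ are

$$\sum_gW(g)Z(b+p_g),\qquad\sum_{g'}W'(g')Z(b+p_{g'}),\qquad\sum_{g,g'}W(g)W'(g')Z(b+p_g+p_{g'}).$$

Apply Theorem 1 with $v=s$ to each pair $(g,g')$, multiply by $W(g)W'(g')$, and sum. The powers of $n$ in Eq. (D1) agree on both sides, because $|A\cup B|+|A\cap B|=|A|+|B|$. In the limit,

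$$Z_\beta(A\cup B,S_2)\,Z_\beta(A\cap B,S_2)\leq Z_\beta(A,S_2)\,Z_\beta(B,S_2),$$

which is Eq. (7).

## APPENDIX E: PROOF OF PROPERTIES 2 AND 3: FLUCTUATIONS AND PRESCRIBED MASSES

*Property 2.* Apply Theorem 3 at the vertices $s$, $t$, $k$, and $l$ of the lattice network. Negative association is preserved by taking subfamilies, by changing all signs, and by weak limits on a compact set. This proves the first claims. It also gives

$$\operatorname{Var}m_1(A)\leq\sum_{k\in A}\operatorname{Var}m_1(k),\qquad\big\langle e^{\theta m_1(A)}\big\rangle\leq\prod_{k\in A}\big\langle e^{\theta m_1(k)}\big\rangle.$$

It remains to compare $m=m_1(k)$ with an exponential variable $E$ of the same mean $\bar m$. This comparison is standard [27], and we recall its proof.

By Prékopa's theorem, marginals of log-concave functions are log-concave [28]. Hence $H(z)=P(m>z)$ is log-concave, with $H(0)=1$. The concave function $\ln H(z)+z/\bar m$ vanishes at 0. Therefore $H(z)-e^{-z/\bar m}$ is nonnegative before some point $z_0$ and nonpositive after it. Its integral over $[0,\infty)$ is zero. For a smooth convex $\psi$ with $\psi(E)$ integrable,

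$$\langle\psi(m)\rangle-\langle\psi(E)\rangle=\int_0^\infty[\psi'(z)-\psi'(z_0)]\,[H(z)-e^{-z/\bar m}]\,dz\leq0.$$

Taking $\psi(z)=z^2$ and $\psi(z)=e^{\theta z}$ proves Eq. (8).

*Property 3.* Keep only the arcs $k\to l$ of the lattice network. Choose integer supplies $b_n$ of sum zero with $b_n/n\to b$. For large $n$ they correspond to positive margins and are feasible.

In the $D=(N_1-1)(N_2-1)$ free entries, the transportation polytope has nonempty interior, since it contains a positive matrix of rank one. The constant terms of its defining inequalities converge as $n\to\infty$. Convergence of Riemann sums then gives $n^{-D}Z(b_n)\to Z^{\rm bal}_\beta(b)$, together with weak convergence of the rescaled plans. For $D=0$ this is immediate.

Part (a) follows from Property 1 and the compactness argument of Appendix D, because a path uses each arc at most once. For part (b), multiply the coefficients of $p$ and $p'$ by $n$, round them down, apply Theorem 1, and let $n\to\infty$.

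---

[1] C. Villani, *Topics in Optimal Transportation* (American Mathematical Society, Providence, RI, 2003).

[2] G. Peyré and M. Cuturi, Found. Trends Mach. Learn. **11**, 355 (2019).

[3] L. Caffarelli and R. McCann, Ann. Math. **171**, 673 (2010).

[4] L. Chizat, G. Peyré, B. Schmitzer, and F.-X. Vialard, J. Funct. Anal. **274**, 3090 (2018).

[5] P. Koehl, M. Delarue, and H. Orland, Phys. Rev. E **103**, 012113 (2021).

[6] P. Koehl, M. Delarue, and H. Orland, Phys. Rev. E **100**, 013310 (2019).

[7] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows* (Prentice Hall, Englewood Cliffs, NJ, 1993).

[8] L. S. Shapley, Nav. Res. Logist. Q. **9**, 45 (1962).

[9] D. Gale and T. Politof, Discrete Appl. Math. **3**, 175 (1981).

[10] F. Granot and A. F. Veinott, Jr., Math. Oper. Res. **10**, 471 (1985).

[11] K. Murota, *Discrete Convex Analysis* (SIAM, Philadelphia, 2003).

[12] B. Efron, Ann. Math. Stat. **36**, 272 (1965).

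[13] K. Joag-Dev and F. Proschan, Ann. Stat. **11**, 286 (1983).

[14] R. Pemantle, J. Math. Phys. **41**, 1371 (2000).

[15] J. Borcea, P. Brändén, and T. M. Liggett, J. Am. Math. Soc. **22**, 521 (2009).

[16] J. Kahn and M. Neiman, arXiv:1001.0610.

[17] S. H. Chan, *Normalized matching property for competing urn models*, preprint (2025).

[18] J. van den Berg and R. Brouwer, J. Math. Phys. **41**, 1585 (2000).

[19] Z. Chen and Y. Gu, arXiv:2304.14289.

[20] P. Brändén and J. Huh, Ann. Math. **192**, 821 (2020).

[21] J. Huh, J. P. Matherne, K. Mészáros, and A. St. Dizier, Trans. Am. Math. Soc. **375**, 4411 (2022).

[22] P. Brändén, J. Leake, and I. Pak, Isr. J. Math. **253**, 43 (2023).

[23] J. Leake and M. Mohammadi Yekta, arXiv:2605.15136; arXiv:2609.39917.

[24] X. Chen and K. Liu, arXiv:2610.06724.

[25] T. Feder and M. Mihail, in *Proceedings of the 24th ACM Symposium on Theory of Computing* (1992), pp. 26–38.

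[26] V. Strassen, Ann. Math. Stat. **36**, 423 (1965).

[27] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing* (Holt, Rinehart and Winston, New York, 1975).

[28] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).
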